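# Sharp Limits on the Number of Linear Covariates in Testing Conditional Mean Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of whether $X$ contributes to the conditional mean of $Y$ must first remove the effect of the covariates $Z\in\mathbb R^r$. We determine how large $r$ can be before this step changes the order of the detectable alternatives. We assume that $X$ and $Y$ are bounded and $\mathrm E(Y|Z)$ is linear. Dependence is measured by martingale difference divergence, with $Z$ mapped into the unit ball.

If the coordinates of $Z$ have bounded fourth moments and $\Sigma=\mathrm E(ZZ^T)$ is unknown but well conditioned, uniform detection at distance $n^{-1/2}$ is possible if and only if $r=O(n^{3/4})$. If instead $Z^T\Sigma^{-1}Z/r$ has a bounded $q$th moment, the limit is $n^{1-1/(2q)}$. These limits apply to all tests. They persist when $\Sigma$ is known to relative accuracy $n^{-1/4}\log n$, whereas accuracy $o(n^{-1/4})$ raises them. Under the $q$th moment condition, we also find the minimax separation for every $n$, $r$ and accuracy, up to at most one logarithmic factor.

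## 1 INTRODUCTION

Deciding whether a variable belongs in a regression usually requires adjusting for many others. Let $X\in\mathbb R^p$, $Y\in\mathbb R$ and $Z\in\mathbb R^r$, and consider
$$H_0:\ \mathrm E(Y|X,Z)=\mathrm E(Y|Z)\quad a.s.\tag{1}$$
Shao and Zhang (2014) introduced martingale difference divergence (MDD) for the problem without $Z$, and Park et al. (2015) developed a partial version. Jin et al. (2018) assumed that $\mathrm E(Y|Z)$ is linear and applied MDD to least squares residuals, obtaining the LinMDD test. They argued that the estimation error is negligible for fixed $r$, and proposed high-dimensional $Z$ as a direction for further work. Some restriction on $\mathrm E(Y|Z)$ is needed, since Shah and Peters (2020) showed that unrestricted conditional independence is untestable. Lundborg et al. (2024) obtained optimal tests of (1) under smoothness assumptions.

The effect of a growing number of covariates has been studied mainly through particular procedures. Plug-in methods often have a bias of order $r/n$, which dominates beyond $r=\sqrt n$. Lin et al. (2024) showed that the jackknife moves this barrier to about $n^{2/3}$ under sub-exponential tails. Cattaneo et al. (2018) and Kline et al. (2020) allowed $r$ proportional to $n$ in linear models, under bounds on the leverages. When the design is known, the second-order corrections of Robins et al. (2008) reduce the error to $n^{-1/2}+\sqrt r/n$.

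The closest lower bounds concern estimation. Kong and Valiant (2018) and Lu (2026) showed that an unknown, well-conditioned covariance matrix obstructs the estimation of regression functionals when $r>n$. Zeng et al. (2024) proved a lower bound of order $r/(n\log n)$ for a treatment effect with a covariate having $r$ categories. Their bound has content for $r<n$, but their model allows arbitrarily unbalanced categories, and hence an ill-conditioned design. To our knowledge, no earlier result excludes root-$n$ testing of (1) with a well-conditioned design and $r=o(n)$.

In this paper, we prove such a result and show that it is sharp. Suppose that $X$ and $Y$ are bounded, $\mathrm E(Y|Z)$ is linear, $Z^T\Sigma^{-1}Z/r$ has a bounded $q$th moment, and $\Sigma=\mathrm E(ZZ^T)$ is known to relative accuracy $\delta$. Then the smallest uniformly detectable MDD has order at most
$$\rho(\delta)=\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt r}{n}+\min\big(\pi,\delta\sqrt\pi\big)\Big\},\qquad \pi=\min(1,r/n)^q.\tag{2}$$
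It has order at least $\rho(\delta/L)$, where
$$L=1+\frac{\log n}{\log(2+r/n)}.$$
The factor $L$ leaves a gap for intermediate $\delta$. It does not affect the limits $n^{3/4}$ and $n^{1-1/(2q)}$.

The lower bound has to overcome two difficulties. First, the sample is large enough to fit the regression, so the signal must lie in a subpopulation that least squares nearly interpolates. Second, information about $\Sigma$ allows bias corrections of every order, and all of them must fail. We handle both with a design made of pairwise comparisons on a sparse graph.

Section 2 recalls MDD. Section 3 gives the test and the main results, and Section 4 constructs the least favorable models. Section 5 returns to the LinMDD test, and Section 6 concludes. Proofs are in the Appendix.

Throughout, $(X_i,Y_i,Z_i)$, $i\le n$, is an i.i.d. sample. We write $z(t)$ for a coordinate of $z$, $|z|$ for its Euclidean norm, and $\mathbf e_t$ for a coordinate vector. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the norm of a Hilbert space, and $\|\cdot\|_{\mathrm F}$ is the Frobenius (Hilbert–Schmidt) norm. Unless stated otherwise, the positive constants $c,C$ and those in $\asymp$ depend only on the numbers $\alpha,q,K$ introduced below.

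## 2 MARTINGALE DIFFERENCE DIVERGENCE

MDD depends on the scale of the conditioning vector, so we fix that scale. Let $\psi$ be any known one-to-one measurable map from $\mathbb R^r$ into its unit ball, such as $z/(1+|z|)$. No constant below depends on $\psi$. Put
$$U=(X,\psi(Z)),\qquad V=Y-\mathrm E(Y|Z).$$
With primes denoting an independent copy,
$$\mathrm{MDD}^2(V|U)=-\mathrm E\big(VV'|U-U'|\big).$$
For bounded $X$ and $Y$, this vanishes exactly when (1) holds (Shao and Zhang, 2014).

The kernel $|u|+|u'|-|u-u'|$ is positive semidefinite, so it equals $\langle\phi(u),\phi(u')\rangle$ for a map $\phi$ into a Hilbert space (Sejdinovic et al., 2013). Since $\mathrm EV=0$,
$$\mathrm{MDD}(V|U)=\|\theta\|,\qquad\theta=\mathrm E\{V\phi(U)\}.$$
When $|X|\le1$, we have $\|\phi(U)\|\le2$.

Our examples use only one coordinate of $X$, and they share the following form. Suppose that $V=aX\mathbf 1_E$ with $a>0$, and that, given the event $E$, $X$ is a uniform sign independent of $Z$. Put $\Delta=|\psi(Z)-\psi(Z')|\le2$. Then
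$$\mathrm{MDD}^2(V|U)=\tfrac12a^2P(E)^2\,\mathrm E\big(\sqrt{4+\Delta^2}-\Delta\,\big|\,E,E'\big).$$
The conditional expectation is at least $\sqrt8-2$, so
$$\mathrm{MDD}(V|U)\ge aP(E)/2.\tag{3}$$

## 3 METHODOLOGY

Fix $\alpha\in(0,1)$, $q\ge1$ and $K\ge50$. Let $n\ge2$, $r\ge1$ and $\delta\in[0,\infty]$.

**Condition 1.** $|X|\le1$, $|Y|\le1$, $\Sigma=\mathrm E(ZZ^T)$ is finite and invertible, and $\mathrm E(Y|Z)=\beta^TZ$ for some $\beta$.

**Condition 2.** The population leverage $\ell=Z^T\Sigma^{-1}Z$ satisfies $\mathrm E\ell^q\le(Kr)^q$.

**Condition 3.** $(1+\delta)^{-2}I\preceq\Sigma\preceq(1+\delta)^2I$.

*Remark.* Condition 2 is automatic for $q=1$, since $\mathrm E\ell=r$. Condition 3 is void for $\delta=\infty$. Any known positive definite reference matrix can replace $I$, by changing coordinates and adjusting $\psi$. We do not assume sparsity, or higher moment bounds for all linear combinations of $Z$.

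Among the laws satisfying Conditions 1–3, consider testing $H_0$ against $\mathrm{MDD}(V|U)\ge\varepsilon$. The *minimax separation* $\varepsilon^*$ is the infimum of the $\varepsilon$ for which some test has worst-case type I and type II errors summing to at most $\alpha$. If $\beta$ were known, the statistic $\|n^{-1}\sum_iV_i\phi(U_i)\|$ would give separation $O(n^{-1/2})$ for every $r$. Any larger order is therefore the cost of not knowing $\beta$.

We now construct a test. Let $m=\lfloor n/2\rfloor$, and let $H$ be the orthogonal projection onto the column space of $(Z_1,\dots,Z_m)^T$. Put $\mathbf Y=(Y_1,\dots,Y_m)^T$ and $\widehat\gamma=(n-m)^{-1}\sum_{i>m}Y_iZ_i$. For $i\le m$, define
$$\widetilde V_i=\begin{cases}\{(I-H)\mathbf Y\}(i)/(1-H_{ii}),&H_{ii}\le1/2,\\ Y_i-\widehat\gamma^TZ_i,&H_{ii}>1/2\text{ and }\delta\le\sqrt\pi,\\ 0,&H_{ii}>1/2\text{ and }\delta>\sqrt\pi.\end{cases}$$
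Thus points of low leverage receive their leave-one-out residuals, and information about $\Sigma$ is used only at the remaining points. The test statistic is $\|\widehat\theta\|$, where
$$\widehat\theta=\frac1m\sum_{i\le m}\widetilde V_i\,\phi(U_i).$$
It can be computed from the kernel in Section 2. The following lemma explains the quantity $\pi$ in (2).

**Lemma 1.** *Under Conditions 1 and 2, $P(H_{11}>1/2)\le C\pi$.*

**Theorem 1 (Upper bound).** *Under Conditions 1–3,*
$$\mathrm E\|\widehat\theta-\theta\|\le C\big\{n^{-1/2}+\sqrt r/n+\min(\pi,\delta\sqrt\pi)\big\}.$$
*Consequently, $\varepsilon^*\le C\rho(\delta)$.*

Our main result is the converse.

**Theorem 2 (Lower bound).** *For the class defined by Conditions 1–3, $\varepsilon^*\ge c\,\rho(\delta/L)$.*

**Corollary 1.** *For the same class, with $r$ and $\delta$ allowed to depend on $n$:*

1. *If $\delta\ge L\sqrt\pi$, then $\varepsilon^*\asymp\min\{1,n^{-1/2}+(r/n)^q\}$.*
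2. *If $\delta\ge n^{-1/4}\log n$, then $\varepsilon^*=O(n^{-1/2})$ if and only if $r=O(n^{1-1/(2q)})$.*
3. *If $r\le n\min\{1,(n\delta^2)^{-1/q}\}$, then $\varepsilon^*\asymp n^{-1/2}$. This range is of larger order than $n^{1-1/(2q)}$ when $\delta=o(n^{-1/4})$.*
4. *If $r\ge n^{1+\gamma}$ for a fixed $\gamma>0$, then $\varepsilon^*\asymp\min\{1,\sqrt r/n+\delta\}$, with constants also depending on $\gamma$.*

By part 1, knowing $\Sigma$ to accuracy $L\sqrt\pi$ gives the same rate as knowing nothing about it.

## 4 LEAST FAVORABLE MODELS

The terms $n^{-1/2}$ and $\sqrt r/n$ in Theorem 2 follow from standard constructions. For the remaining term, we may assume
$$\min(\pi,\delta\sqrt\pi/L)\ge C_1n^{-1/2}.\tag{4}$$
We first choose a small constant $c_0\le\min(2^{-q},1/100)$, and then a large constant $C_1$. Inequality (4) implies $n\ge C_1^2$, $n\pi\ge\sqrt n$ and $\delta\ge C_1L/\sqrt{n\pi}$. In this construction, $o(1)$ denotes a quantity that tends to zero as $C_1\to\infty$, uniformly under (4). Set
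$$M=\big\lceil c_0^q\,r\min(1,r/n)^{q-1}\big\rceil,\qquad \omega=c_0^{q+1}\pi,\qquad k=\lceil2L\rceil,$$
$$s=\sqrt{M/(2\omega)},\qquad f=c_0/n,\qquad a=\min\{1,\ c_0\delta/(k\sqrt\pi)\}.$$

The first $M$ coordinates of $Z$ are the vertices of a graph, and each vertex $v$ has a hidden type $\tau_v$. Types are arranged in *ladders*. A ladder of length $l$ consists of $l$ types, called rungs, with heights $h=1,\dots,l$. Each type $j$ has a probability $\mu_j$.

**Model 1 (Null).** There is a ladder of length $3k$ with probability $2/(8k)$ per rung, and a ladder of length $2k$ with probability $1/(8k)$ per rung.

**Model 2 (Alternative).** There is a ladder of length $3k$ with probability $1/(8k)$ per rung, and a ladder of length $2k$ with probability $2/(8k)$ per rung. One further type $*$ has probability $1/8$ and height $0$.

Define a random step from a type as follows. Draw $x\in\{-1,0,1\}$ with probabilities $1/4,1/2,1/4$. On a ladder, move $x$ rungs, first resetting $x$ to $0$ if the move would leave the ladder. At $*$, keep $x$ and stay at $*$. Let $Q(j,j',x)$ be the probability that a step from $j$ ends at $j'$ with label $x$.

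Given $\tau=(\tau_1,\dots,\tau_M)$, a *record* is either blank or an edge $(u,v,x)$ with $u,v\le M$. Its law is
$$P(\text{blank})=\frac{1-\omega}{D(\tau)},\qquad P(u,v,x)=\frac{\omega\,Q(\tau_u,\tau_v,x)}{D(\tau)M^2\mu_{\tau_u}},$$
where $D(\tau)$ is the normalizing constant. A record produces an observation by a rule that does not involve $\tau$:

- An edge gives $X=x$, $Y=ax$ and $Z=s(\mathbf e_v-\mathbf e_u)$.
- A blank gives $X=0$, $Z=(1-\omega)^{-1/2}\sum_{t>M}\xi_t\mathbf e_t$ and $Y=Z(r)/2$, with independent uniform signs $\xi_t$.

The edges form a fixed-effect regression on a network, as in Jochmans and Weidner (2019). Define $b\in\mathbb R^r$ by $b(v)=a\,h(\tau_v)/s$ for $v\le M$, and $b(t)=0$ for $t>M$. Put $\beta=b+\mathbf e_r/2$. Then $Y=\beta^TZ$, except on edges of type $*$, where $Y-\beta^TZ=aX$.

These observations have too little variance in a few directions, which we repair with a rare event. Define
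$$T(j,j')=\sum_xQ(j,j',x),\qquad A(u,v)=\frac{T(\tau_u,\tau_v)}{M\mu_{\tau_u}}.$$
The matrix $A$ is positive semidefinite (Appendix C). Choose a vector from an orthonormal eigenbasis of $A$ with probability proportional to its eigenvalue. Multiply it by $\sqrt{\operatorname{tr}A}$ and a uniform sign, and pad it with zeros to obtain $\zeta\in\mathbb R^r$. With probability $f$, replace the observation by
$$X=Y=0,\qquad Z=f^{-1/2}\{\zeta-2(b^T\zeta)\mathbf e_r\}.$$
Here too $Y=\beta^TZ$. Call the resulting law $P_{i,\tau}$ in Model $i$.

It remains to choose the priors. Let $\widehat\mu_j$ be the fraction of vertices of type $j$, and let $\mathcal A=\{\tau:\widehat\mu_j\le2\mu_j\text{ for all }j\}$. In Model $i$, use
$$\nu_i(\tau)\ \propto\ \mathbf 1_{\mathcal A}(\tau)\,D(\tau)^n\prod_{v\le M}\mu_{\tau_v}.\tag{5}$$
The factor $D(\tau)^n$ cancels the normalization of the likelihood. This reweighting is borrowed from the study of planted random graphs (Coja-Oghlan et al., 2018). Long graphs that agree locally have also been used in lower bounds for spectrum estimation (Jin, Musco, Sidford and Singh, 2023).

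**Lemma 2.** *The total variation distance between $\int P_{1,\tau}^{\otimes n}d\nu_1$ and $\int P_{2,\tau}^{\otimes n}d\nu_2$ is at most $Cc_0+o(1)$, with $C$ absolute.*

**Lemma 3.** *Let $c_0$ be small enough and $C_1$ large enough. With $\nu_i$-probability at least $1-c_0$, the law $P_{i,\tau}$ satisfies Conditions 1–3, together with $H_0$ if $i=1$ and $\mathrm{MDD}(V|U)\ge a\omega/64$ if $i=2$.*

The idea behind Lemma 2 is that the sample reveals only small components of the graph. The number of ways to place such a component on a ladder is affine in the length of the ladder. A tree therefore cannot distinguish $k$ extra rungs from the type $*$. Using the same two lengths in both models matches the components with one cycle as well.

*Remark.* All laws used to prove Theorem 2 have finite support. Shrinking $Z$ into the unit ball, and the reference matrix with it, gives the same lower bound for the untransformed vector $U=(X,Z)$.

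## 5 APPLICATION TO THE LINMDD TEST

### 5.1 COORDINATEWISE FOURTH MOMENTS

Jin et al. (2018) control $Z$ through fourth moments of its coordinates. The next theorem gives the number of covariates that any test can handle under an assumption of this kind.

**Theorem 3 (Fourth moments).** *In the definition of $\varepsilon^*$, keep Conditions 1 and 3 and replace Condition 2 by $\max_t\mathrm EZ(t)^4\le K$. Suppose that $n^{-1/4}\log n\le\delta\le1$ for all large $n$. Then $\varepsilon^*=O(n^{-1/2})$ if and only if $r=O(n^{3/4})$.*

For every $\delta\le1$, this class satisfies Condition 2 with $q=2$, because $\mathrm E\ell^2\le16Kr^2$. Hence Theorem 1 applies to it, and accuracy $\delta=o(n^{-1/4})$ raises its limit as well.

### 5.2 LEAST SQUARES RESIDUALS

Let $\widehat V_i$ be the least squares residuals from the full sample. The LinMDD statistic is
$$\mathrm{MDD}_n(\widehat V|U)=\Big\|\frac1n\sum_i\Big(\widehat V_i-\frac1n\sum_j\widehat V_j\Big)\phi(U_i)\Big\|.$$
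Appendix B shows that, under Condition 1,
$$\mathrm E\big|\mathrm{MDD}_n(\widehat V|U)-\mathrm{MDD}(V|U)\big|\le C(n^{-1/2}+r/n).\tag{6}$$
With a deterministic threshold, this statistic is therefore rate optimal for $q=1$ and $\delta\ge L\sqrt\pi$. In that class, no bias correction passes the barrier $r\asymp\sqrt n$. We make no claim about calibration by permutation.

Our results concern rates. Lemma 1 of Jin et al. (2018) makes the stronger claim that estimating $V$ changes $\mathrm{MDD}_n^2$ by $O_p(n^{-3/2})$. That claim fails even for fixed $r$, and we do not use it. In their setting, take $X=0$ and $Z=(1,S)$, with $S$ and $Y$ independent uniform signs. Since $|S_i-S_j|=1-S_iS_j$, the squared statistic is the squared sample covariance with $S$. Thus $n\mathrm{MDD}_n^2(V|U)$ tends in law to $\chi_1^2$, while $\mathrm{MDD}_n^2(\widehat V|U)=0$. Such estimation effects are classical (Stute, 1997; Su and Zheng, 2017).

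### 5.3 MORE COVARIATES THAN OBSERVATIONS

For $r>n$, Jin et al. (2018) suggest penalized least squares. Conditions 1 and 3 imply $|\beta|\le1+\delta$, a natural assumption for ridge regression. Nevertheless, for fixed $\delta>0$ and any $q$, Theorem 2 gives $\varepsilon^*\ge c\min(1,\delta)/\log n$ as soon as $r\ge n$. For $r\ge n^{1+\gamma}$, the separation does not tend to zero. No choice of penalty avoids this without further assumptions.

## 6 CONCLUSION

We have studied the cost of linear covariate adjustment in testing conditional mean independence with bounded $X$ and $Y$. There are two main findings.

(1) With an unknown, well-conditioned $\Sigma$, root-$n$ separation ends at $r\asymp n^{1-1/(2q)}$ under $q$ moments of the leverage, and at $r\asymp n^{3/4}$ under coordinatewise fourth moments.

(2) Prior knowledge of $\Sigma$ raises these limits only when its relative accuracy reaches $n^{-1/4}$, up to a logarithm.

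We have not closed the factor $L$ between Theorems 1 and 2. Our test also uses a conservative threshold that depends on $q$, $K$ and $\delta$. An exact, data-driven calibration would be useful in practice.

## Appendix

### A Proof of Lemma 1

Both $H$ and $\ell$ are invariant under invertible linear maps of $Z$, so assume $\Sigma=I$. Let $S=\sum_{i\le m}Z_iZ_i^T$, and let $N$ be the number of its eigenvalues below $m/2$.

Expand $H_{ii}=Z_i^TS^+Z_i$ in an eigenbasis of $S$. The eigenvalues of size at least $m/2$ contribute at most $2\ell_i/m$. The contributions of the others, summed over $i$, total at most $N$. Hence
$$\#\{i:H_{ii}>1/2\}\le\#\{i:\ell_i>m/8\}+4N.$$
By Markov's inequality and exchangeability, it suffices to show $\mathrm EN\le Cm\,\mathrm E(\ell/m)^q$.

Put $\chi=\mathbf 1\{\ell\le m\}$, $\Sigma_0=\mathrm E(\chi ZZ^T)$ and $R_i=(\chi_iZ_iZ_i^T-\Sigma_0)/m$. Then $S/m\succeq I-(I-\Sigma_0)+\sum_iR_i$. With $j=2\lceil q\rceil$, Weyl's inequalities give
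$$N\le4\operatorname{tr}(I-\Sigma_0)+4^{2j}\operatorname{tr}\Big(\sum_iR_i\Big)^{2j}.$$
The first trace equals $\mathrm E\{\ell(1-\chi)\}\le m\,\mathrm E(\ell/m)^q$.

For the second, we use the matrix Rosenthal inequality (Mackey et al., 2014, Corollary 7.4). For independent, centered, bounded symmetric matrices and even $j\ge2$, it gives
$$\mathrm E\operatorname{tr}\Big(\sum_iR_i\Big)^{2j}\le C_j\Big\{\operatorname{tr}\Big(\sum_i\mathrm ER_i^2\Big)^j+\sum_i\mathrm E\operatorname{tr}R_i^{2j}\Big\},$$
where $C_j$ depends only on $j$. The last sum is at most $4^jm\,\mathrm E\{\chi(\ell/m)^{2j}\}$.

Also $\sum_i\mathrm ER_i^2\preceq G:=\mathrm E\{\chi(\ell/m)ZZ^T\}$. For a unit vector $w$, we have $\mathrm E(w^TZ)^2=1$, so Jensen's inequality gives
$$(w^TGw)^j\le\mathrm E\{\chi(\ell/m)^j(w^TZ)^2\}.$$
Summing over an eigenbasis of $G$ yields $\operatorname{tr}G^j\le m\,\mathrm E\{\chi(\ell/m)^{j+1}\}$. Both exponents $2j$ and $j+1$ are at least $q$, which completes the proof. ∎

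### B Proof of Theorem 1 and of (6)

Write $\phi_i=\phi(U_i)$ and $\mathcal H=\{i\le m:H_{ii}>1/2\}$. Let $B_{ij}=H_{ij}/(1-H_{ii})$ when $i\notin\mathcal H$ and $j\ne i$, and $B_{ij}=0$ otherwise. Since $I-H$ annihilates the design,
$$\widehat\theta-\theta=\Big(\frac1m\sum_iV_i\phi_i-\theta\Big)-\frac1m\sum_{i\ne j}B_{ij}V_j\phi_i+\frac1m\sum_{i\in\mathcal H}(\widetilde V_i-V_i)\phi_i.\tag{7}$$
We have $|V|\le2$ and $\mathrm E(V^2|Z)\le1$. The first term therefore has second moment at most $4/m$.

Both $H$ and its diagonal lie between $0$ and $I$, so $\|B\|\le2$ and $\|B\|_{\mathrm F}^2\le4m$. Condition on all the $Z_i$, and write $\phi_i=\bar\phi_i+\phi_i^\circ$ with $\bar\phi_i=\mathrm E(\phi_i|Z_i)$. Then
$$\mathrm E\Big\|\sum_jV_j\sum_iB_{ij}\bar\phi_i\Big\|^2\le\|B\|^2\sum_i\|\bar\phi_i\|^2\le16m.$$
The terms $V_j\phi_i^\circ$ belonging to different unordered pairs $\{i,j\}$ are orthogonal. Hence
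$$\mathrm E\Big\|\sum_{i\ne j}B_{ij}V_j\phi_i^\circ\Big\|^2\le8\|B\|_{\mathrm F}^2\le32m.$$
The second term of (7) thus has expected norm $O(m^{-1/2})$.

If $\delta>\sqrt\pi$, the third term has norm at most $4|\mathcal H|/m$. Its expectation is $O(\pi)$ by Lemma 1.

Suppose instead that $\delta\le\sqrt\pi\le1$. Then $\|\Sigma-I\|\le3\delta$ and $\Sigma\preceq4I$. For $i\in\mathcal H$,
$$\widetilde V_i-V_i=Z_i^T(I-\Sigma)\beta+Z_i^T(\Sigma\beta-\widehat\gamma).$$
Since $\beta^T\Sigma\beta\le1$, we have $\mathrm E\{Z^T(I-\Sigma)\beta\}^2\le9\delta^2$. By Cauchy–Schwarz and Lemma 1, the first summand contributes $O(\delta\sqrt\pi)$.

The second summand contributes $\Xi(\Sigma\beta-\widehat\gamma)$, where $\Xi=m^{-1}\sum_{i\in\mathcal H}\phi_i\otimes Z_i$. The vector $\widehat\gamma$ is independent of $\Xi$, with mean $\Sigma\beta$ and covariance at most $4I/m$. The expected norm is therefore at most $2m^{-1/2}\mathrm E\|\Xi\|_{\mathrm F}$. Whatever the set $\mathcal H$ is,
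$$\|\Xi\|_{\mathrm F}\le\sup_{\|F\|_{\mathrm F}\le1}\frac1m\sum_{i\le m}|\langle\phi_i,FZ_i\rangle|.$$
Each summand has mean at most $4$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give, with independent uniform signs $\xi_i$,
$$\mathrm E\|\Xi\|_{\mathrm F}\le4+\frac2m\,\mathrm E\Big\|\sum_i\xi_i\,\phi_i\otimes Z_i\Big\|_{\mathrm F}\le4+8\sqrt{r/m}.$$
This proves the risk bound.

Call that bound $R$, and reject when $\|\widehat\theta\|>2R/\alpha$. By Markov's inequality, each error probability is at most $\alpha/2$ at separation $4R/\alpha$. Since MDD never exceeds $2$, we obtain $\varepsilon^*\le C\rho(\delta)$.

For (6), use the same decomposition on the full sample, with $B$ the off-diagonal part of the hat matrix $H$. The third term becomes $-n^{-1}\sum_iH_{ii}V_i\phi_i$, which has norm at most $4r/n$. The mean residual has second moment at most $1/n$, so centering adds $O(n^{-1/2})$. ∎

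### C Proof of Lemma 2

**Preliminaries.** Put $d=n\omega/M$. For large $C_1$, the definitions give
$$c_0^q\sqrt n\le c_0^qn\pi\le M\le r/2,\qquad d\le c_0\min(1,n/r),\qquad \omega(M/\omega)^q\le2^qc_0r^q\le r^q.\tag{8}$$
Moreover $k\le3L=O(\log n)$, so $k^3/M=o(1)$. Since $16d\le(2+r/n)^{-1}$, the choice of $k$ gives
$$M(16d)^k=16n\omega(16d)^{k-1}\le16/n.\tag{9}$$

The matrix $T$ is symmetric and stochastic, with diagonal entries at least $1/2$. Thus $0\preceq T\preceq I$. It connects only types of equal probability. Hence $T\sqrt\mu=\sqrt\mu$ and
$$A(u,v)=\frac{T(\tau_u,\tau_v)}{M\sqrt{\mu_{\tau_u}\mu_{\tau_v}}}.$$
So $A$ is positive semidefinite, with rank at most $5k+1$. Its row sums are averages of the ratios $\widehat\mu_j/\mu_j$. For $\tau\in\mathcal A$, it follows that
$$\|A\|\le\max_u\sum_vA(u,v)\le2,\qquad\operatorname{tr}A\le12k,\qquad A(u,v)\le8k/M.$$

Let $y(j)=(\widehat\mu_j-\mu_j)/\sqrt{\mu_j}$. This vector is orthogonal to $\sqrt\mu$, so
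$$D(\tau)=1-\omega+\omega(\sqrt\mu+y)^TT(\sqrt\mu+y)=1+\omega\,y^TTy\in[1,\,1+\omega|y|^2].\tag{10}$$
In particular, for $\tau\in\mathcal A$ a record is an edge with probability at most $2\omega$.

**Step 1: the observed graph is simple in structure.** The edges among $n$ records form a labelled multigraph. Directions are ignored in defining components and cycles. Loops and pairs of parallel edges count as cycles. A *component* $\Gamma$ always contains an edge, and $|\Gamma|$ is its number of vertices. Call the graph *good* if every component has at most $k$ vertices and at most one cycle, and
$$\sum_\Gamma3^{|\Gamma|}\le M/8.\tag{11}$$
Let $\mathcal E$ be the event that no cycle lies among the vertices of type $*$.

Fix $\tau\in\mathcal A$, and let $\lambda(u,v)$ be the expected number of records joining $u$ and $v$. Then $\lambda(u,v)\le2dA(u,v)$. The expected number of occurrences of specified edges, in distinct records, is at most the product of their $\lambda$ values. We use four standard first-moment counts for subcritical graphs (cf. Janson et al., 2000, Chapter 5).

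- There are at most $4^j$ rooted plane trees with $j$ edges, and the row sums of $\lambda$ are at most $4d$. The expected number of subtrees with $j$ edges is therefore at most $M(16d)^j$. By (9), the probability of a component with more than $k$ vertices is $o(1)$.
- A component with more than one cycle contains a path on $j\ge1$ vertices and two further edges, joining its respective ends to vertices of the path. This has probability at most $\sum_jM(4d)^{j-1}j^2(16kd/M)^2=o(1)$.
- The expected number of edges is at most $2dM$. The left side of (11) therefore has mean at most $6dM+3M\sum_{j\ge1}(48d)^j=O(c_0M)$. So (11) fails with probability $O(c_0)$.
- At most $M/4$ vertices have type $*$, and $\lambda\le16d/M$ between them. So $P(\mathcal E^c)\le\sum_{j\ge1}(4d)^j=O(c_0)$.

Under either mixture, the graph is thus good and $\mathcal E$ holds with probability at least $1-O(c_0)-o(1)$.

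**Step 2: component weights agree.** For a component of a good graph, define
$$w_i(\Gamma)=\sum_{(\tau_v)_{v\in\Gamma}}\ \prod_{v\in\Gamma}\mu_{\tau_v}\prod_{(u,v,x)\in\Gamma}\frac{Q(\tau_u,\tau_v,x)}{\mu_{\tau_u}}.$$
The sum is over the types of Model $i$. If $\Gamma$ has a cycle, we omit the assignment of $*$ to all its vertices. We claim that $w_1(\Gamma)=w_2(\Gamma)$.

A nonzero term places all of $\Gamma$ on one ladder, or all of it at $*$. A placement on a ladder requires heights with $h(\tau_v)-h(\tau_u)=x$ on every edge. If no integer heights solve these equations, then $\Gamma$ has a cycle and both weights vanish.

Otherwise the heights are unique up to translation, and take $j\le k$ consecutive values. Let $g$ be the product over edges of $1/2$ for label $0$ and $1/4$ for label $\pm1$. On a ladder of length $l\ge2k$, there are $l-j+1$ placements. The lowest meets only the bottom end rung, and the highest meets only the top end rung. Every other placement has $\prod Q=g$. The sum of $\prod Q$ over placements is therefore $lg+g'$, where $g'$ does not depend on $l$.

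If $\Gamma$ is a tree, one factor of the rung probability remains after cancellation. Hence
$$8k\,w_1(\Gamma)=2(3kg+g')+(2kg+g')=8kg+3g',$$
$$8k\,w_2(\Gamma)=(3kg+g')+2(2kg+g')+kg=8kg+3g'.$$
If $\Gamma$ has one cycle, the rung probabilities cancel entirely, and both weights equal $5kg+2g'$. This proves the claim. Write $w(\Gamma)$ for the common value.

**Step 3: the restriction to $\mathcal A$ has little effect.** Fix a record sequence $G$ whose graph is good and whose component weights are positive. Define a law $\Pi_{i,G}$ for $\tau$ as follows. Assign types to the components independently, with probabilities proportional to the terms of $w_i(\Gamma)$. Give the isolated vertices independent types from $\mu$.

Each placement has $g\le\prod Q\le(3/2)^{|\Gamma|}g$, and each ladder offers at least $k$ placements. Thus $w(\Gamma)\ge3g/8$ for a tree, and $w(\Gamma)\ge2kg$ for a component with a cycle. The type of one vertex determines the placement, and every $\mu_j$ is at least $1/(8k)$. For $v\in\Gamma$, it follows that
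$$\Pi_{i,G}(\tau_v=j)\le4\mu_j(3/2)^{|\Gamma|}.$$
By (11) and $|\Gamma|\le2^{|\Gamma|}$, the count $M\widehat\mu_j$ has mean at most $\frac32M\mu_j$. It is a sum of independent variables in $[0,k]$, so its variance is at most $\frac32kM\mu_j$. Chebyshev's inequality and a union bound give
$$\Pi_{i,G}(\mathcal A^c)\le(5k+1)\cdot48k^2/M=o(1),$$
uniformly in $G$.

**Step 4: comparison of the mixtures.** Let $G$ be a good record sequence with $N$ edges. Let $p_i(G)$ be the probability, under mixture $i$, that the records equal $G$ and $\mathcal E$ holds. If some component weight vanishes, then $p_1(G)=p_2(G)=0$. Otherwise, (5) gives
$$p_i(G)=\kappa_i\,(1-\omega)^{n-N}(\omega/M^2)^N\ \Pi_{i,G}(\mathcal A)\prod_\Gamma w(\Gamma),$$
where $\kappa_i$ does not depend on $G$.

Suppose $\kappa_1\ge\kappa_2$; the other case is symmetric. By Step 3, $p_1(G)\ge(1-o(1))p_2(G)$ for every good $G$. By Step 1,
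$$\sum_{G\text{ good}}\min\{p_1(G),p_2(G)\}\ge1-O(c_0)-o(1).$$
This bounds the total variation distance between the record sequences. The observations are generated from the records by the same rule in both models, unless a rare replacement occurs. That has probability at most $nf=c_0$. ∎

### D Proof of Lemma 3

**Step 1: the types are balanced.** We use the following result of Agrawal (2020). If $\widehat\mu$ is the empirical law of $M$ i.i.d. draws from a law $\mu$ on $J$ points, then
$$\mathrm E\exp\{t\,\mathrm{KL}(\widehat\mu\|\mu)\}\le(1-t/M)^{-(J-1)},\qquad0\le t<M.$$
On $\mathcal A$, we have $\mathrm{KL}(\widehat\mu\|\mu)\ge|y|^2/4$, because $x\log x-x+1\ge(x-1)^2/4$ on $[0,2]$. Taking $t=M/2$ shows that, for i.i.d. types,
$$\mathrm E\big(\mathbf 1_{\mathcal A}e^{M|y|^2/8}\big)\le2^{5k}.$$

For i.i.d. types, $P(\mathcal A)\ge1/2$ by Chebyshev's inequality. By (10), $1\le D^n\le e^{dM|y|^2}$, with $d\le1/16$. Therefore
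$$\nu_i(M|y|^2>\Lambda k)\le2e^{-\Lambda k/16}2^{5k}\le c_0$$
for a constant $\Lambda$ depending only on $c_0$.

Fix $\tau\in\mathcal A$ outside this event, and put $\eta=\max_j|\widehat\mu_j/\mu_j-1|$. Then $\eta^2\le8k|y|^2\le8\Lambda k^2/M$. By (4) and (8),
$$\eta=o(1)\min(1,\delta),\qquad 0\le D-1\le\eta^2.$$

**Step 2: Condition 3.** Put $W=Z+2(b^TZ)\mathbf e_r$. On a blank, $W=Z$. On a rare replacement, $W=f^{-1/2}\zeta$. On an edge, $W-Z$ is a multiple of $\mathbf e_r$ of length at most $2a$.

Before the rare replacement, the edges contribute
$$\frac{\omega s^2}{DM}\sum_{u,v}A(u,v)(\mathbf e_v-\mathbf e_u)(\mathbf e_v-\mathbf e_u)^T=\frac{\operatorname{diag}(A\mathbf 1)-A}{D}$$
to the first $M$ rows and columns of $\mathrm E(ZZ^T)$. Since $\mathrm E(\zeta\zeta^T)=A\oplus0$,
$$\mathrm E(WW^T)=\frac{1-f}D\big[\{\operatorname{diag}(A\mathbf 1)-A\}\oplus I_{r-M}\big]+(A\oplus0)+R,$$
where $R$ comes from the last coordinate of $W$ on edges. Edges have probability at most $2\omega$, so Cauchy–Schwarz gives $\|R\|\le8a\sqrt\omega+8a^2\omega$.

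The row sums of $A$ lie in $[1-\eta,1+\eta]$, and $\|A\|\le2$. Both $f$ and $a\sqrt\omega$ are at most $c_0\min(1,\delta)$. For small $c_0$ and large $C_1$, we conclude that
$$\|\mathrm E(WW^T)-I\|\le C(f+\eta+a\sqrt\omega)\le\kappa:=\min(1,\delta)/4.\tag{12}$$

Now $Z=(I-2\mathbf e_rb^T)W$, and the inverse of this matrix is $I+2\mathbf e_rb^T$. Heights are at most $3k$, so
$$|b|\le3ka\sqrt M/s=3ka\sqrt{2\omega}\le\delta/4.$$
Both matrices therefore have norm at most $1+\delta/2$. Finally, $1-\kappa\ge(1+\kappa)^{-2}$ and $(1+\kappa)(1+\delta/2)\le1+\delta$. Thus $\Sigma$ is invertible and Condition 3 holds.

**Step 3: Condition 2.** Leverage is unchanged by passing from $Z$ to $W$, so (12) gives $\ell\le2|W|^2$. On blanks, edges and rare replacements, $|W|^2$ is at most $2r$, $M/\omega+4$ and $12k/f$, respectively. By Minkowski's inequality,
$$(\mathrm E|W|^{2q})^{1/q}\le2r+(2\omega)^{1/q}M/\omega+4+12kf^{1/q-1}.$$
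The second term is at most $2r$ by (8). The last two are $o(1)\,r$, since $\pi\ge n^{-1/2}$ implies $r\ge n^{1-1/(2q)}$. Hence $(\mathrm E\ell^q)^{1/q}\le10r$.

**Step 4: the hypotheses.** The bounds $|X|,|Y|\le1$ hold by construction. In Model 1, $Y=\beta^TZ$, so Condition 1 and $H_0$ hold.

In Model 2, let $E$ be the event that the observation comes from an edge of type $*$ with nonzero label. Then $Y-\beta^TZ=aX\mathbf 1_E$. Given $E$, the label is a uniform sign independent of the endpoints. Thus $\mathrm E(Y|Z)=\beta^TZ$, and (3) applies. It gives the stated separation, because
$$P(E)=\frac{(1-f)\,\omega\,\widehat\mu_*^2}{2D\mu_*}\ge\frac{\omega}{32}.\qquad∎$$

### E Proof of Theorem 2 and Corollary 1

The first two terms follow from a standard mixture of the kind used by Robins et al. (2009). Let $Z$ be uniform on the $2r$ points $\pm\sqrt r\,\mathbf e_t$. Then $\Sigma=I$ and $\ell=r$. For $0\le a\le1/2$, let $F_a$ be the law under which $(X,Y)\in\{-1,1\}^2$ is independent of $Z$, with probabilities $(1+axy)/4$. By (3), its MDD is at least $a/2$.

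The law $F_0$ satisfies $H_0$, and $1+\chi^2(F_a^{\otimes n}\|F_0^{\otimes n})=(1+a^2)^n$. Taking $a=cn^{-1/2}$ makes the total variation distance less than $1-\alpha$. Hence $\varepsilon^*\ge cn^{-1/2}$.

For $\xi\in\{-1,1\}^r$, let $P_\xi$ make $X$ and $Y$ conditionally independent signs given $Z$, each with mean $\sqrt{a/r}\,\xi^TZ$. This law satisfies $H_0$ and Conditions 1–3, and
$$\frac{dP_\xi}{dF_a}=1+\sqrt{a/r}\;\xi^TZ\,\frac{X+Y}{1+aXY}.$$
For independent uniform $\xi$ and $\xi'$, it follows that
$$1+\chi^2\big(\mathrm E_\xi P_\xi^{\otimes n}\,\big\|\,F_a^{\otimes n}\big)=\mathrm E\Big(1+\frac{2a}{1+a}\,\frac{\xi^T\xi'}r\Big)^n\le\exp(2n^2a^2/r).$$
Taking $a=c\min(1,\sqrt r/n)$ gives $\varepsilon^*\ge c\min(1,\sqrt r/n)$.

Under (4), return to the construction of Section 4. By Lemmas 2 and 3, the worst-case errors of any test at separation $a\omega/64$ sum to at least $1-Cc_0-o(1)$. This exceeds $\alpha$ for small $c_0$ and large $C_1$. Therefore
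$$\varepsilon^*\ge a\omega/64\ge c\min(\pi,\delta\sqrt\pi/L).\tag{13}$$
If (4) fails, the bound $\varepsilon^*\ge c\min(\pi,\delta\sqrt\pi/L)$ follows from $\varepsilon^*\ge cn^{-1/2}$. This proves Theorem 2.

Parts 1 and 3 of Corollary 1 follow by substitution in (2). For part 2, $\delta/L\ge cn^{-1/4}$, so
$$\varepsilon^*\ge c\min(\pi,n^{-1/4}\sqrt\pi).$$
This is $O(n^{-1/2})$ only if $\pi=O(n^{-1/2})$, that is, $r=O(n^{1-1/(2q)})$. Theorem 1 gives the converse. For part 4, $\pi=1$ and $L\le1+1/\gamma$. ∎

### F Proof of Theorem 3

Sufficiency follows from Theorem 1 with $q=2$, as noted in Section 5.1.

For necessity, pass to a subsequence on which $r/n^{3/4}\to\infty$, and use Section 4 with $q=2$. Then $\sqrt n\min(\pi,\delta\sqrt\pi/L)\to\infty$, so (4) eventually holds. We rotate the covariates to obtain the coordinatewise moment bound.

Let $O$ be an orthogonal matrix with entries bounded in absolute value by $\sqrt{2/r}$, such as the discrete cosine transform. Multiply its columns by independent uniform signs, and call the result $\widetilde O$. In both models, add these signs to the prior and replace $Z$ by $\widetilde OZ$. This does not increase the total variation distance. It preserves Conditions 1 and 3, the null hypothesis, and the bound (3).

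Fix $\tau$ as in Lemma 3. We bound the three contributions to $\mathrm E(\widetilde OZ)(t)^4$.

- Blanks contribute at most $3(1-\omega)^{-2}\le12$, by the fourth moment bound for sums of independent signs.
- Edges contribute at most $2\omega(2s\sqrt{2/r})^4=32M^2/(\omega r^2)\le32$, by (8).
- Up to sign, a rare replacement takes at most $6k$ values $z$, each with $|z|^2\le27k/f$. By Hoeffding's inequality, outside an event of prior probability at most $12k/r^2$, all of them satisfy $(\widetilde Oz)(t)^2\le12|z|^2(\log r)/r$ for every $t$. Their contribution is then $O(nk^2\log^2r/r^2)$, which tends to zero.

Thus $\max_t\mathrm E(\widetilde OZ)(t)^4\le50$, apart from an additional event of vanishing prior probability. The bound (13) therefore holds for this class, and $\sqrt n\,\varepsilon^*\to\infty$ along the subsequence. ∎
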